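# Effects of infinite variance on high-dimensional empirical likelihood

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study empirical likelihood for a mean when the ratio of dimension to sample size tends to a constant $c$. The data are nonsingular affine images of independent, identically distributed components whose tails vary regularly with index $\alpha\in(1,2)$. For symmetric data with a density, the empirical likelihood ratio at the true mean is known to remain finite, with probability tending to one, for all $c<1/2$. We prove that in our model this range is retained if and only if the two tails are balanced. Let $\rho$ be the smaller of the masses that the associated stable law places on the two sides of its mean. The ratio is at most of the order of the sample size if $c<\rho$, and is infinite with probability tending to one if $\operatorname{logit}c>(1-2\rho)\operatorname{logit}\rho$. For Pareto components both bounds on $c$ are asymptotic to $\alpha-1$ as $\alpha\downarrow1$. For every $c\in(0,1)$ we also find the first-order limit of the least-squares empirical likelihood ratio, or equivalently of Hotelling's statistic. It exceeds the normal-theory value exactly when the tails are unbalanced.

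*Some key words:* Convex hull; Empirical likelihood; High-dimensional data; Hotelling's statistic; Stable law; Wendel's theorem.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent and identically distributed in $R^p$ with mean $\mu$. The empirical likelihood ratio statistic of Owen (1990) is

$$
w_n(\mu)=\inf\Big\{-2\sum_{i=1}^n\log(n\pi_i):\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_iX_i=\mu\Big\}.
$$

Its least-squares version is

$$
q_n(\mu)=n(\bar X-\mu)^{\mathrm T}S_n^{-1}(\bar X-\mu),\qquad S_n=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^{\mathrm T},
$$

a multiple of Hotelling's statistic. Both are self-normalizing, and their definitions require no moment beyond the first.

Their theory in growing dimension requires a good deal more. Hjort et al. (2009) proved asymptotic normality of $(2p)^{-1/2}\{w_n(\mu)-p\}$ for bounded components and $p=o(n^{1/3})$. Chen et al. (2009) obtained rates approaching $n^{1/2}$ in a linear factor model. They assumed at least four moments, and raised the question of what happens when the sample covariance matrix no longer converges. Shen & Xu (2026) have since reached $n^{2/3}$, up to a logarithm, for sub-Gaussian data. For Hotelling's statistic with independent components, Pan & Zhou (2011) treated $p/n\to c\in(0,1)$ under four moments. Li et al. (2026) showed that, without symmetry, a tail condition of order $5/2$ is sharp as a sufficient condition for the $F$ approximation. Skewed data of infinite variance have been studied mainly in one dimension (Logan et al., 1973; Peng, 2004).

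Before asking about calibration, one must know whether the statistic is finite. Tsao (2004) pointed out that $w_n(\mu)=\infty$ when $\mu$ is outside the convex hull $\mathcal H_n$ of the sample, which limits the coverage of every empirical likelihood region. For any distribution with a density,

$$
P(\mu\in\mathcal H_n)\le P\{\mathrm{Bi}(n-1,1/2)\ge p\}\tag{1}
$$

(Wagner & Welzl, 2001). Equality holds under symmetry about $\mu$, however heavy the tails (Wendel, 1962), and Tikhomirov (2023) gave an approximate version for discrete symmetric components. The usual benchmark for the largest usable dimension is therefore $n/2$. Hayakawa et al. (2023) gave a general sufficient condition: $\mu\in\mathcal H_n$ with probability at least one half if $p/n$ is below about a third of the halfspace depth of $\mu$. These results do not say whether the benchmark is attained for skewed components with heavy tails.

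Our main finding is that it is not. For independent, identically distributed components with tail index in $(1,2)$, any imbalance between the two tails makes empirical likelihood break down at a ratio $p/n$ strictly below $1/2$. This ratio can be arbitrarily small. We bound it explicitly on both sides, and the bounds coincide for balanced tails and are asymptotically equal under extreme imbalance. The proof rests on a finite-sample inequality for stable components that improves (1) exponentially. We also determine the limit of $q_n(\mu)/n$ in this model. To our knowledge these are the first results on the size of either statistic for skewed data of infinite variance in proportional dimension.

## 2. PRELIMINARIES

We use a square version of the factor model of Chen et al. (2009), with independent components and with the moment condition replaced by a tail condition.

*Assumption 1.* The observations are $X_i=\Lambda Z_i+\mu$, where $\Lambda$ is a nonsingular $p\times p$ matrix. The components $Z_{ij}$ are independent copies of a variable $Z$ whose distribution does not depend on $n$, and $E(Z)=0$.

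*Assumption 2.* The function $P(|Z|>x)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $P(Z>x)/P(|Z|>x)\to(1+\beta)/2$ as $x\to\infty$ for some $\beta\in[-1,1]$.

The distribution of $Z$ may be discrete. We call its tails balanced if $\beta=0$; this does not imply symmetry. Neither statistic depends on $\Lambda$, and neither does the event $\mu\in\mathcal H_n$.

Let $\xi$ be the $\alpha$-stable variable with mean zero for which $x^\alpha P(\pm\xi>x)\to(1\pm\beta)/2$. Assumption 2 places $Z$ in its domain of attraction. By a formula of Zolotarev (1986),

$$
\rho=\min\{P(\xi>0),P(\xi<0)\}=\frac12-\frac1{\pi\alpha}\arctan\Big|\beta\tan\frac{\pi\alpha}2\Big|.\tag{2}
$$

Thus $0<\rho\le1/2$, with equality if and only if $\beta=0$. For centred Pareto components, $\beta=1$ and $\rho=1-1/\alpha$.

Replacing $Z$ by $-Z$ if necessary, we take $\beta\ge0$ in all proofs. For independent copies $\xi_j$ of $\xi$ and $v\ne0$, the sum $\sum v_j\xi_j$ is stable with mean zero. Its scale is proportional to $(\sum|v_j|^\alpha)^{1/\alpha}$, and its skewness lies in $[-\beta,\beta]$ and equals $\beta$ if $v\ge0$. Hence

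$$
P\Big(\sum v_j\xi_j<0\Big)\ge\rho,\qquad P\Big(\sum v_j\xi_j>0\Big)=\rho\quad\text{if }v\ge0.\tag{3}
$$

By Fourier inversion, its density is at most $C(\sum|v_j|^\alpha)^{-1/\alpha}$ for a constant $C$.

Throughout, $H(x)=-x\log x-(1-x)\log(1-x)$, and $\Gamma$ is the gamma function.

## 3. EFFECTS OF INFINITE VARIANCE

We begin with stable components.

**THEOREM 1.** *Suppose that Assumption 1 holds with $Z=\xi$, and that $k=p+1\le n$. For every $t\in[0,1]$,*

$$
P(\mu\in\mathcal H_n)\le300\,n^4\exp\Big[nH\Big(\frac kn\Big)-nH\Big\{\frac{(1-t)k}n\Big\}\Big]\big\{\rho^t(1-\rho)^{1-t}+\rho^{1-t}(1-\rho)^t\big\}^p.\tag{4}
$$

If $\rho=1/2$, the last factor is one, and the best $t$ recovers the exponential rate in (1). If $\rho<1/2$, that factor is exponentially small for $0<t<1$.

When $p/n\to c$, the exponential rate in (4) vanishes at $t=0$, where its derivative is

$$
c\Big\{\log\frac{1-c}c-(1-2\rho)\log\frac{1-\rho}\rho\Big\}.
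$$

The bound is therefore exponentially small for some $t$ whenever $c>\bar c$, where

$$
\frac{\bar c}{1-\bar c}=\Big(\frac\rho{1-\rho}\Big)^{1-2\rho}.\tag{5}
$$

Informally, the reason is as follows. Attach independent normal costs to the observations, and minimize the total cost over weights that reproduce $\mu$. The weights are nonnegative, so by (3) each of the $p$ Lagrange multipliers is positive with probability about $\rho$. Reversing the costs on the optimal simplex reverses all the multipliers, giving an exponentially unlikely pattern of signs. On the other hand, a count of simplices shows that the reversal can lose a factor of at most about $\{c/(1-c)\}^p$. These two facts are compatible only if $c\le\bar c$.

The next theorem extends the conclusion to the whole domain of attraction and supplies a bound in the other direction.

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold, and define $\rho$ and $\bar c$ by (2) and (5).*

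(a) *If $\limsup p/n<\rho$, then $P\{w_n(\mu)<\infty\}\to1$ and $w_n(\mu)=O_p(n)$.*

(b) *If $\liminf p/n>\bar c$, then $P(\mu\in\mathcal H_n)\to0$, so that $P\{w_n(\mu)=\infty\}\to1$.*

*In particular, $P\{w_n(\mu)<\infty\}\to1$ for all sequences with $\limsup p/n<1/2$ if and only if $\beta=0$.*

In case (b), the coverage of $\{m:w_n(m)\le C_n\}$ tends to zero for every finite critical value $C_n$, random or not. The same obstruction affects exponential tilting and every other method that reweights the sample with nonnegative weights.

By (5), $\bar c/\rho\to1$ as $\rho\to0$. For Pareto components with $\alpha$ near one, the largest usable dimension is thus about $(\alpha-1)n$. For symmetric continuous components with the same tail index it is $n/2$.

We turn to the least-squares empirical likelihood, which permits negative weights and has no convex hull constraint. Put $a=\alpha/2$ and

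$$
J_s(u)=\int_0^\infty t^{s-1}\exp(-t-ut^a)\,dt,\qquad
\omega=a\beta^2\Big\{\frac{\Gamma(a)\Gamma(1/2-a)}{\Gamma(1-a)\Gamma(1/2+a)}\Big\}^2.
$$

The function $J_1$ decreases strictly from one to zero on $[0,\infty)$. For $c\in(0,1)$, let $u_c$ solve $J_1(u_c)=1-c$, and write $J_s=J_s(u_c)$.

**THEOREM 3.** *If Assumptions 1 and 2 hold and $p/n\to c\in(0,1)$, then $S_n$ is nonsingular with probability tending to one and, in probability,*

$$
\frac{q_n(\mu)}n\to\frac{c+\Delta}{1-c-\Delta},\qquad
\Delta=\frac{c\,\omega J_{a+1/2}^2}{J_a^2+c\,\omega J_{2a}}.\tag{6}
$$

The Cauchy–Schwarz inequality gives $\Delta<J_{a+1/2}^2/J_{2a}\le1-c$, so the limit is finite. It equals the normal-theory value $c/(1-c)$ if and only if $\beta=0$. For unbalanced tails, Hotelling's confidence region at any fixed nominal level therefore has coverage tending to zero.

The distortion does not disappear for small $c$. As $c\downarrow0$, the limit of $q_n(\mu)/p$ given by (6) tends to

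$$
\kappa_0=1+a\beta^2\{\Gamma(1/2-a)/\Gamma(1-a)\}^2.\tag{7}
$$

## 4. NUMERICAL VALUES

Table 1 evaluates the formulae for centred Pareto components; no simulation is involved.

Table 1. *Bounds on the usable ratio $p/n$, and the inflation factor (7), when $\beta=1$*

| $\alpha$ | 1·05 | 1·10 | 1·25 | 1·50 | 1·75 |
|---|---|---|---|---|---|
| $\rho$ | 0·048 | 0·091 | 0·200 | 0·333 | 0·429 |
| $\bar c$ | 0·062 | 0·132 | 0·303 | 0·442 | 0·490 |
| $\kappa_0$ | 250 | 61·4 | 9·45 | 2·37 | 1·23 |

For $\beta\ne0$ a gap remains between $\rho$ and $\bar c$. We have not proved that the transition occurs at a single ratio within it, nor that $w_n(\mu)/n$ converges below it.

## APPENDIX

### *Technical details*

We use Karamata's theorem and Potter's bounds (Bingham et al., 1987), and standard moment and concentration inequalities (see Boucheron et al., 2013), by name.

**Stable components.** Let $k=p+1$. Let $W$ be a $k\times p$ matrix of independent copies of $\xi$, and let $h\in R^k$ be an independent standard normal vector. Almost surely the equations

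$$
W^{\mathrm T}\pi=0,\quad 1^{\mathrm T}\pi=1,\qquad h+W\lambda=\lambda_01\tag{A1}
$$

determine $\pi$, $\lambda$ and $\lambda_0$, and no $\lambda_j$ with $j\ge1$ is zero. For an independent further row $(w',h')$, put

$$
V=P(h'+w'^{\mathrm T}\lambda<\lambda_0\mid W,h).
$$

Let $\nu_l$ be the distribution of $V$ restricted to the event that $\pi>0$ and exactly $l$ of $\lambda_1,\ldots,\lambda_p$ are positive.

Lifting a sample by extra heights is the device of Wagner & Welzl (2001). Below we combine it with sign constraints on the multipliers, as in the random games of Cover (1966).

**LEMMA 1.** *Put $B_l=\binom pl\rho^l(1-\rho)^{p-l}$. For $0\le x\le1$,*

$$
\nu_l[0,x]\le96k^3x^kB_l,\qquad \nu_l[x,1]\le96k^3(1-x)^kB_{p-l}.
$$

*Proof.* Take a stable matrix with $N\ge k$ rows, $m_1\ge l$ columns of a first kind and $m_2\ge p-l$ columns of a second kind. Take also $N$ independent standard normal costs $h_i$. Consider minimizing $h^{\mathrm T}\pi$ over probability vectors $\pi$ whose inner products are nonpositive with columns of the first kind and nonnegative with columns of the second.

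Let $I$ be a set of $k$ rows, and let $T$ consist of $l$ columns of the first kind and $p-l$ of the second. Solve (A1) on $I\times T$, and extend $\pi$ and $\lambda$ by zeros. Call $(I,T)$ optimal if the following hold:

1. $\pi_i>0$ on $I$, and on $T$ the multiplier $\lambda_j$ is positive for the first kind and negative for the second;
2. $h_i+w_i^{\mathrm T}\lambda>\lambda_0$ for every row outside $I$;
3. $\pi$ strictly satisfies the constraint of every column outside $T$.

In that case every feasible $\pi'$ satisfies

$$
h^{\mathrm T}\pi'\ge\sum_i\pi_i'(h_i+w_i^{\mathrm T}\lambda)\ge\lambda_0,
$$

with equality throughout only for $\pi'=\pi$. Thus $\pi$ is the unique minimizer, $I$ is its support, and $T$ is its set of tight column constraints. At most one pair is optimal.

Given the block $I\times T$ and its costs, conditions 2 and 3 involve disjoint sets of independent variables. By (3), their joint conditional probability is $(1-V)^{N-k}(1-\rho)^{m_1-l}\rho^{m_2-p+l}$. Summing over pairs and using exchangeability of the columns, we obtain

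$$
\binom Nk\binom{m_1}l(1-\rho)^{m_1-l}\binom{m_2}{p-l}\rho^{m_2-p+l}\int(1-z)^{N-k}\nu_l(dz)\le\binom pl.\tag{A2}
$$

For each integer $j\ge0$ and each $r\in(0,1]$,

$$
\max_{m\ge j}\binom mj(1-r)^{m-j}\ge\frac{r^{-j}}{4(j+1)}.\tag{A3}
$$

Indeed, $\binom mjr^{j+1}(1-r)^{m-j}$ is the probability that success number $j+1$ occurs at Bernoulli trial $m+1$. By Markov's inequality, at least half of this distribution lies on at most $2(j+1)/r$ values.

The integral in (A2) is at least $(1-x)^{N-k}\nu_l[0,x]$. Choose $N$, $m_1$ and $m_2$ by (A3), with $r=x$, $\rho$ and $1-\rho$ respectively. This proves the first bound for $x>0$, and hence for $x=0$.

Replacing $h$ by $-h$ in (A1) preserves $\pi$, reverses $(\lambda,\lambda_0)$ and changes $V$ to $1-V$. Thus $\nu_l[x,1]=\nu_{p-l}[0,1-x]$, which gives the second bound. □

*Proof of Theorem 1.* Take $\Lambda=I$ and $\mu=0$. If $0\in\mathcal H_n$, minimize a standard normal cost over the weights that reproduce zero. Almost surely an optimal vertex has exactly $k$ positive weights. By linear programming duality, the solution of (A1) on its support satisfies $h_i+w_i^{\mathrm T}\lambda\ge\lambda_0$ in every other row. Hence

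$$
P(0\in\mathcal H_n)\le\binom nk\sum_{l=0}^p\int(1-z)^{n-k}\nu_l(dz).
$$

Divide $[0,1]$ into $n$ intervals $[x,x+1/n]$, and put $k'=(1-t)k$. Take the geometric mean of the two bounds in Lemma 1, with weights $1-t$ and $t$. Each interval then contributes at most

$$
96n^3\binom nk(x+1/n)^{k'}(1-x)^{n-k'}\sum_lB_l^{1-t}B_{p-l}^t.
$$

The sum equals the last factor in (4). Also $\binom nk\le\exp\{nH(k/n)\}$, and

$$
(x+1/n)^{k'}(1-x)^{n-k'}\le(1+1/n)^n\exp\{-nH(k'/n)\}.
$$

Adding the $n$ contributions proves (4). □

**General components.** Relation (3) can fail for a general $Z$ when a few coordinates of $v$ dominate. The main task is to remove such coordinates, which is done in Lemma 6.

From now on $p/n\to c\in(0,1)$. Choose $d_n$ with $nP(|Z|>d_n)\to1$, and define the $n\times p$ matrices

$$
Y=(Z_{ij}/d_n),\qquad Y^*=(\xi_{ij}/n^{1/\alpha}).
$$

Results for $Y$ apply also to $Y^*$. The letter $y$ denotes a vector of at most $n$ independent copies of $Z/d_n$. For a vector $v$ of the same length, put

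$$
s(v)=E|y^{\mathrm T}v|,\qquad \|v\|_r=\Big(n^{-1}\sum|v_j|^r\Big)^{1/r},\qquad \|v\|_\infty=\max|v_j|.
$$

Then $s$ is a norm, and $\|v\|_r$ increases with $r$.

Fix $1<\alpha_1<\alpha<\alpha_2<2$. Constants $C$ do not depend on $n$, which is taken to be large. "With high probability" means with probability tending to one. A coordinatewise condition holds *up to $\epsilon$* if it fails in at most $\epsilon n$ coordinates.

**LEMMA 2.** *There are $C$ and $\delta_0>0$ such that, for all $v\ne0$,*

$$
\|v\|_{\alpha_1}\le Cs(v),\quad E|y^{\mathrm T}v|^{\alpha_1}\le Cs(v)^{\alpha_1},\quad s(v)\le C\|v\|_{\alpha_2},\quad P\{y^{\mathrm T}v<-s(v)/4\}\ge\delta_0.
$$

*Proof.* Karamata's theorem gives

$$
E\min(t^2Z^2,|tZ|^{\alpha_1})\le CP(|tZ|>1)\tag{A4}
$$

for $t$ in any bounded set. Suppose that $s(v)=1$. By Jensen's inequality $|v_j|/d_n\le1/E|Z|$. By the Marcinkiewicz–Zygmund inequality, $E(\sum v_j^2y_j^2)^{1/2}\le C$. The number of $j$ with $|v_jy_j|>1$ is thus tight. Being a sum of independent indicators, it has bounded mean:

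$$
\sum_jP(|v_jy_j|>1)\le C.
$$

Potter's bounds give $nP(|v_jy_j|>1)\ge|v_j|^{\alpha_1}/C$ for $|v_j|\ge1$, which proves the first claim. For the second, the Marcinkiewicz–Zygmund inequality and (A4) give

$$
E|y^{\mathrm T}v|^{\alpha_1}\le C\Big\{\sum_jE(v_j^2y_j^2;|v_jy_j|\le1)\Big\}^{\alpha_1/2}+C\sum_jE(|v_jy_j|^{\alpha_1};|v_jy_j|>1)\le C.
$$

If instead $\|v\|_{\alpha_2}=1$, then $|v_j|\le d_n$ and $nP(|v_jy_j|>1)\le C(1+|v_j|^{\alpha_2})$. The same display then proves the third claim.

Finally, $E\max(-y^{\mathrm T}v,0)=s(v)/2$, so the fourth claim follows from the second and Hölder's inequality. □

Part (iii) of the next lemma uses the small-ball method (Koltchinskii & Mendelson, 2015).

**LEMMA 3.** *Let $(A,A^*)$ be $(Y,Y^*)$ or $(Y^{\mathrm T},Y^{*\mathrm T})$. There are a coupling of $Y$ and $Y^*$ and constants $C,\epsilon_0>0$ with the following property. For each $\epsilon>0$ there are $\epsilon',C_\epsilon>0$ such that, with high probability, simultaneously for all $v$:*

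(i) *$\|Av\|_1\le C\|v\|_\infty$ and $\|(A-A^*)v\|_1\le\epsilon\|v\|_\infty$;*

(ii) *if $v$ has at most $\epsilon'n$ nonzero coordinates, the empirical distribution of the coordinates of $Av$ and the distribution of $y^{\mathrm T}v$ differ by at most $\epsilon$ on every interval;*

(iii) *if $x\ge0$ and $Av\ge-x$ up to $\epsilon_0$, then $s(v)\le4x+C\|v\|_1$;*

(iv) *$|(Av)_i|\le C_\epsilon s(v)$ up to $\epsilon$.*

*Proof.* The supremum of $\|Av\|_1/\|v\|_\infty$ is the maximum of $n^{-1}\sigma^{\mathrm T}A\sigma'$ over at most $4^n$ pairs of sign vectors. Split each entry according to whether its modulus exceeds $\tau\le1$, and centre both parts.

The small parts are bounded by $2\tau$ and have variances at most $C\tau^{2-\alpha}/n$. By Bernstein's inequality and a union bound, they contribute at most $C\tau^{1-\alpha/2}$ with high probability. For $\tau=1$, the sum of the moduli of the large parts, divided by $n$, has bounded mean. Its centred absolute moment of order $\alpha_1$ is $O(n^{1-\alpha_1})$ by the von Bahr–Esseen inequality. This proves the first part of (i).

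Couple corresponding entries through their quantile functions. Then $n$ times the $L^1$ distance between their uncentred large parts is at most

$$
\sum_\pm\int_0^\infty n\,\big|P\{\pm Y_{11}>\max(x,\tau)\}-P\{\pm Y^*_{11}>\max(x,\tau)\}\big|\,dx.
$$

This tends to zero by Assumption 2 and Potter's bounds. Taking $\tau$ small proves the second part of (i).

For $l\le n$, halfspaces whose normals have at most $l$ nonzero coordinates cut $2n$ points in at most $(Cn/l)^{Cl}$ ways. The Vapnik–Chervonenkis inequality therefore gives (ii).

For (iii), take $\epsilon'$ from (ii) with $\epsilon=\delta_0/2$, and put $\epsilon_0=c\delta_0/8$. Write $v=v'+v''$, where $v'$ retains the coordinates of modulus greater than $\|v\|_1/\epsilon'$. If $v'\ne0$, then (ii) and Lemma 2 show that $(Av')_i<-s(v')/4$ for more than $2\epsilon_0n$ indices. By (i), $|(Av'')_i|\le C\|v\|_1$ up to $\epsilon_0$. Some index therefore gives $-x\le-s(v')/4+C\|v\|_1$. Since $s(v'')\le C\|v''\|_\infty\le C\|v\|_1$, part (iii) follows.

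For (iv), use the same splitting with $\epsilon'$ corresponding to $\epsilon/4$. Apply (ii) and Markov's inequality to $v'$, apply (i) to $v''$, and use $s(v')+\|v\|_1\le Cs(v)$. □

The next lemma is a covering argument of the type used by Rudelson & Vershynin (2008).

**LEMMA 4.** *For each $\epsilon\in(0,1)$ there is $\theta>0$ with the following property. If $u$ is independent of $A^*$, then with high probability every $v$ with $\epsilon\le\|v\|_1\le1/\epsilon$ satisfies*

$$
\#\{i:|(A^*v+u)_i|\le\theta\}\le\#\{j:v_j\ne0\}+\epsilon n.
$$

*Proof.* Let $\theta\le\epsilon/2$, and suppose that the inequality fails for a vector $v$ with $l$ nonzero coordinates. Round each coordinate towards zero to a multiple of $\theta$, obtaining $\hat v$ with $\|\hat v\|_1\ge\epsilon/2$. For given $l$, the number of possible $\hat v$ is at most

$$
2^n\{4en/(\epsilon\theta l)\}^l\le C_\epsilon^n\theta^{-l}.
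$$

On the event of Lemma 3(i), the coordinates of $A^*(v-\hat v)$ are bounded by $C_\epsilon\theta$ up to $\epsilon/2$. At least $l+\epsilon n/2$ coordinates of $A^*\hat v+u$ are then bounded by $C_\epsilon\theta$.

For fixed $\hat v$ and $u$, these coordinates are independent with densities at most $C/\epsilon$. The last event thus has probability at most $2^n(C_\epsilon\theta)^{l+\epsilon n/2}$. The sum over $\hat v$ and $l$ is at most $nC_\epsilon^n\theta^{\epsilon n/2}$, which tends to zero for small $\theta$. □

The count in the following proof is familiar from random convex programming (Campi & Garatti, 2008).

**LEMMA 5.** *If $c<\rho$, there are $\epsilon_1>0$ and $C_1$ such that, with high probability, every $\lambda$ satisfying $Y^*\lambda\ge-1$ up to $\epsilon_1$ has $\|\lambda\|_1\le C_1$.*

*Proof.* Fix $r\in(c,\rho)$, and write $y_i^*$ for the rows of $Y^*$. Let $D$ be a closed convex set on which $P(y_1^{*\mathrm T}\lambda\le-1)\ge r$. Let $f_N$ be the probability that the constraints $y_i^{*\mathrm T}\lambda\ge-1$ $(i=1,\ldots,N)$ have a solution in $D$.

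The solution of least Euclidean norm has almost surely at most $p$ tight constraints. Their index set is the unique set $I$ whose own least-norm solution is tight on $I$ and strictly satisfies all the other constraints. Hence, for $N\ge p$,

$$
f_N=\sum_{l=0}^p\binom Nl\int(1-x)^{N-l}\,\tilde\nu_l(dx),
$$

where the measures $\tilde\nu_l$ are carried by $[r,1]$ and do not depend on $N$.

Put $N_0=\lceil p/r\rceil$ and $N=n-\lceil\epsilon_1n\rceil$, where $\epsilon_1\le(1-c/r)/2$. Comparing $f_N$ term by term with $f_{N_0}\le1$ gives

$$
f_N\le\prod_{j=N_0+1}^N\frac{1-r}{1-p/j}\le\exp(-\gamma n),
$$

where $\gamma>0$ depends only on $c$ and $r$.

If $\|\lambda\|_1>C_1$, the signs of its $\lceil\epsilon_1n\rceil$ largest coordinates in modulus define a vector $\sigma$ with $\sigma^{\mathrm T}\lambda\ge\epsilon_1C_1n$. On this halfspace, (3) and the density bound give

$$
P(y_1^{*\mathrm T}\lambda\le-1)\ge\rho-C/(\epsilon_1C_1).
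$$

Choose $\epsilon_1$ so small that there are at most $\exp(\gamma n/2)$ choices of $\sigma$ and of the omitted rows. Then choose $C_1$ so that the last bound is at least $r$. A union bound completes the proof. □

We treat the two parts of Theorem 2 together, by means of two settings:

(a) $A=Y$, $\mathcal K=R^p$ and $\mathcal I(x)=[-x,\infty)$;

(b) $A=Y^{\mathrm T}$, $\mathcal K=[0,\infty)^n$ and $\mathcal I(x)=[-x,x]$.

Let $\mathcal E(\eta)$ be the event that some $v\in\mathcal K$ with $s(v)=1$ has all coordinates of $Av$ in $\mathcal I(\eta)$. The next lemma replaces the contribution of the large coordinates of $v$ by independent noise, which can be averaged out.

**LEMMA 6.** *In either setting there is $\delta>0$ with the following property. Suppose that $0<\eta<1/8$ and that $P\{\mathcal E(\eta)\}$ does not tend to zero. Then there are an integer $r$ and, along a subsequence, random vectors $u^1,\ldots,u^r$ independent of $A^*$ for which the following holds with high probability. There exist $v^1,\ldots,v^r\in\mathcal K$ with $\delta\le\|v^m\|_1\le1/\delta$, and a set $S$ of at most $\eta n$ indices, such that*

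$$
(A^*v^m+u^m)_i\in\mathcal I(3\eta)\quad(m=1,\ldots,r),\qquad\Big|r^{-1}\sum_mu_i^m\Big|\le\eta\qquad(i\notin S).\tag{A5}
$$

*Proof.* By Lemma 2 and the von Bahr–Esseen inequality, we can choose $r$ so that, whenever $s(g)\le1$, the average of $r$ independent copies of $y^{\mathrm T}g$ exceeds $\eta$ in modulus with probability at most $\eta/4$. Put $\epsilon=\eta/(10r)$.

Work on the intersection of $\mathcal E(\eta)$ with the event of Lemma 3. Along a subsequence its probability is at least some $\gamma>0$. For $v$ as in $\mathcal E(\eta)$, Lemmas 2 and 3(iii) give $2\delta\le\|v\|_1\le1/\delta$, with $\delta$ independent of $\eta$.

Let $T=\{j:|v_j|>L\}$, and let $v_T$ be the restriction of $v$ to $T$, extended by zeros. Then

$$
|T|\le n/(\delta L),\qquad \|v_T\|_1\le CL^{1-\alpha_1},\qquad s(v_T)\le1,
$$

the last by Jensen's inequality. For each possible $T$, fix an $\eta\epsilon$-net, in the norm $s$, of the unit ball of $R^T$, with at most $\{3/(\eta\epsilon)\}^{|T|}$ points. Choose the constant $L$ so large that $\|v_T\|_1\le\delta$, that $|T|\le\epsilon'n$, and that there are at most $\exp(\epsilon^2n)$ pairs consisting of a set $T$ and a net point $g$.

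For the net point nearest to $v_T$, Lemma 3(ii) and Markov's inequality show that the coordinates of $A(v_T-g)$ are bounded by $\eta$ up to $2\epsilon$. Consequently $A(v-v_T)+Ag$ has coordinates in $\mathcal I(2\eta)$ up to $2\epsilon$. For some nonrandom pair $(T,g)$, this occurs with probability at least $\gamma\exp(-\epsilon^2n)$.

For that pair, $Ag$ is independent of the columns of $A$ outside $T$. Let $u$ have the distribution of $Ag$ and be independent of $(A,A^*)$. Define

$$
\Psi=\min_v\#\{i:(Av+u)_i\notin\mathcal I(2\eta)\},
$$

where the minimum is over $v\in\mathcal K$ with $\|v\|_\infty\le L$ and $\delta\le\|v\|_1\le1/\delta$. We have shown that

$$
P(\Psi\le2\epsilon n)\ge\gamma\exp(-\epsilon^2n).
$$

The rows of $(A,u)$ are independent, and changing one changes $\Psi$ by at most one. By McDiarmid's inequality, a deviation of $\epsilon n$ from $E(\Psi)$ in a given direction has probability at most $\exp(-2\epsilon^2n)$. It follows first that $E(\Psi)\le3\epsilon n$, and then that $\Psi\le4\epsilon n$ with high probability.

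Since $\|v\|_\infty\le L$, Lemma 3(i) shows that, with high probability, a minimizing $v$ has the coordinates of $A^*v+u$ in $\mathcal I(3\eta)$ up to $5\epsilon$.

Apply this conclusion to $r$ independent copies of $u$. Together they produce at most $\eta n/2$ exceptional indices. By the choice of $r$, the second condition in (A5) fails for at most $\eta n/2$ indices, with high probability. □

*Proof of Theorem 2.* Adding a component adds a constraint on the weights. We may therefore assume that $p/n\to c$, with $0<c<\rho$ in part (a) and $\bar c<c<1$ in part (b). In each setting we show that $P\{\mathcal E(\eta)\}\to0$ for sufficiently small $\eta$.

Otherwise Lemma 6 applies. By (A5), the vector $\bar v=r^{-1}\sum v^m$ then satisfies

$$
(A^*\bar v)_i\in\mathcal I(4\eta)\qquad(i\notin S).\tag{A6}
$$

The statements leading to each contradiction below hold with high probability along the subsequence.

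*Part* (b). By Theorem 1, continuity of its exponential rate, and a union bound, there is $\epsilon\in(0,1)$ such that no nonzero $\pi\ge0$ is orthogonal to $p-\lceil3\epsilon n\rceil$ columns of $Y^*$. Take $\theta$ from Lemma 4, and let $\eta+4\eta/(\delta\theta)\le\epsilon$.

The $v^m$ are nonnegative, so $\|\bar v\|_1\ge\delta$. By (A6), the minimum of

$$
\sum_{j\notin S}|(Y^{*\mathrm T}\pi)_j|\qquad\text{over }\pi\ge0,\ \|\pi\|_1=1
$$

is at most $4\eta n/\delta$. Choose a minimizer that is a vertex of one of the polytopes obtained by fixing, weakly, the signs of $(Y^{*\mathrm T}\pi)_j$ for $j\notin S$. If $l$ of these inner products vanish, then $\pi$ has at most $l+1$ nonzero coordinates.

At least $p-\epsilon n$ of the inner products have modulus at most $\theta$. Lemma 4 with $u=0$ therefore gives $p-\epsilon n\le l+1+\epsilon n$, contradicting the choice of $\epsilon$. Since $\mu\in\mathcal H_n$ implies $\mathcal E(\eta)$, part (b) follows.

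*Part* (a). Take $\theta$ from Lemma 4 with $\epsilon=\min(\delta,1/8)$, and let $\eta<\min(\theta/3,1/8,\epsilon_0,\epsilon_1)$, with $\epsilon_0$ taken for $Y^*$.

As $p\le n/2$, each vector $Y^*v^m+u^m$ has at least $3n/8$ coordinates of modulus greater than $\theta$. By (A5), at least $n/4$ of them lie outside $S$ and are positive. Hence at least $n/8$ indices outside $S$ have $(Y^*v^m+u^m)_i>\theta$ for at least $r/8$ values of $m$. For these indices, (A5) gives

$$
(Y^*\bar v)_i\ge\theta/8-4\eta.\tag{A7}
$$

On the other hand, (A6) and Lemma 5 give $\|\bar v\|_1\le4C_1\eta$. Parts (iii) and (iv) of Lemma 3, applied to $Y^*$, then give $|(Y^*\bar v)_i|\le C\eta$ up to $1/16$. Neither $C$ nor $\theta$ depends on $\eta$, so this contradicts (A7) for small $\eta$.

Thus, with high probability, $Y\lambda\ge-1$ implies $s(\lambda)<1/\eta$, and hence $\|\lambda\|_{\alpha_1}\le C$. This polyhedron is then bounded. Writing $y_i$ for the rows of $Y$, Lagrange duality gives

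$$
w_n(\mu)=2\max_\lambda\sum_i\log(1+y_i^{\mathrm T}\lambda)<\infty.
$$

To bound the maximum, put $z_i=1/\max(1,\|y_i\|_\infty)$. The inequality $\log(1+x)\le z_ix-\log z_i$ and Hölder's inequality give

$$
w_n(\mu)\le Cn\|Y^{\mathrm T}z\|_{\alpha_1/(\alpha_1-1)}-2\sum_i\log z_i.
$$

Here $E(-\log z_i)\le pE(|Y_{11}|;|Y_{11}|>1)\le C$.

For fixed $j$, the variables $z_iY_{ij}$ are independent, bounded by one, and have second moments $O(1/n)$. Their means are also $O(1/n)$. To see this, omit $Y_{ij}$ from the definition of $z_i$. The resulting weight is independent of $Y_{ij}$, and differs from $z_i$ only if $|Y_{ij}|>1$. By Bernstein's inequality every moment of $(Y^{\mathrm T}z)_j$ is bounded, so $w_n(\mu)=O_p(n)$.

The final assertion holds because $\rho=1/2$ if $\beta=0$, whereas $\bar c<1/2$ otherwise. □

**The least-squares statistic.** We follow the deletion method used for spectra of heavy-tailed matrices (Ben Arous & Guionnet, 2008; Belinschi et al., 2009). Two further averages are needed to track the effect of skewness. Write $|v|$ for the Euclidean norm, and define

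$$
G=(Y^{\mathrm T}Y+n^{-2}I)^{-1},\quad M=I-YGY^{\mathrm T},\quad b=GY^{\mathrm T}1,\quad e=M1,\quad R=1^{\mathrm T}e.
$$

If $M_0$ is the projection on the kernel of $Y^{\mathrm T}$, then $M_0\preceq M\preceq I$. In particular $0\le R\le n$, and exchangeability gives $E(e_1^2)\le1$ and $E(M_{12}^2)=O(1/n)$.

If primes denote deletion of row $i$, which we call $y$, then

$$
\begin{aligned}
M_{ii}&=(1+y^{\mathrm T}G'y)^{-1},& e_i&=M_{ii}(1-y^{\mathrm T}b'),\\
G&=G'-M_{ii}G'yy^{\mathrm T}G',& b&=b'+e_iG'y.
\end{aligned}\tag{A8}
$$

If instead they denote deletion of column $j$, again called $y$, then

$$
\begin{aligned}
G_{jj}&=(n^{-2}+y^{\mathrm T}M'y)^{-1},& b_j&=G_{jj}y^{\mathrm T}e',\\
M&=M'-G_{jj}M'yy^{\mathrm T}M',& e&=e'-b_jM'y,
\end{aligned}\tag{A9}
$$

and $R'-R=b_j^2/G_{jj}$.

The next lemma is a distance estimate of the kind in Bordenave et al. (2011).

**LEMMA 7.** *Every moment of $G_{11}$ is bounded. This remains true after deleting a bounded number of rows or columns.*

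*Proof.* Since $G_{11}\le n^2$, by (A9) it suffices to prove that

$$
P(|\Pi y|\le\theta)\le C\exp\{-1/(C\theta)\}\qquad(n^{-1/2}\le\theta\le1)
$$

for every nonrandom projection $\Pi$ of rank at least $(1-c)n/2$. The square of this probability is at most $P(|\Pi\zeta|\le2\theta)$, where $\zeta$ is the difference of two independent copies of $y$.

At least $(1-c)n/4$ diagonal entries of $\Pi$ are at least $(1-c)/4$. Let $T$ consist of those indices among them with $\theta<|\zeta_i|\le2\theta$. The difference of two copies of $Z$ has regularly varying tails of index $-\alpha$. Potter's and Chernoff's bounds thus give $|T|\ge1/(C\theta)$, except with probability at most $C\exp\{-1/(C\theta)\}$.

Condition on all the moduli $|\zeta_i|$ and on the signs outside $T$. As a function of the remaining signs, $|\Pi\zeta|$ is convex and $2\theta$-Lipschitz, with second moment at least $(1-c)\theta^2|T|/4$. Talagrand's inequality bounds the conditional probability of $|\Pi\zeta|\le2\theta$ by $C\exp(-|T|/C)$. □

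**LEMMA 8.** *Let $B$ be a random nonnegative definite matrix of order between $cn/2$ and $n$, with distribution invariant under simultaneous permutation of rows and columns. Suppose that every moment of $B_{11}$ is bounded and that $B_{12}=o_p(1)$. If $B$, $y$ and $y'$ are independent, then*

$$
(By)_1=o_p(1),\qquad y^{\mathrm T}By'=o_p(1).\tag{A10}
$$

*Suppose also that $(B,v)$ is jointly permutation invariant and independent of $y$, with $E|v_1|^{\alpha_2}\le C$. Put $\kappa=a\beta\Gamma(1/2-a)$ and*

$$
U(B)=\frac{\Gamma(1-a)}n\sum_jB_{jj}^a,\qquad \Theta(B,v)=\frac\kappa n\sum_jv_jB_{jj}^{a-1/2}.
$$

*Then, for each $t>0$, with errors tending to zero in $L^1$,*

$$
\begin{aligned}
E\{\exp(-ty^{\mathrm T}By)\mid B,v\}&=\exp\{-U(B)t^a\}+o(1),\\
E\{y^{\mathrm T}v\exp(-ty^{\mathrm T}By)\mid B,v\}&=\Theta(B,v)\,t^{a-1/2}\exp\{-U(B)t^a\}+o(1).
\end{aligned}\tag{A11}
$$

*Proof.* Since $B_{12}^2\le B_{11}B_{22}$, we have $E(B_{12}^2)\to0$. Set to zero the coordinates of $y$ and $y'$ that exceed $K$ in modulus. This changes the vectors with limiting probability at most $2K^{-\alpha}$. The truncated coordinates have means and second moments $O(1/n)$.

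After truncation, expansion of the square shows that each of

$$
(By)_1,\qquad y^{\mathrm T}By',\qquad \sum_{j\ne l}B_{jl}y_jy_l
$$

has second moment at most $C_K\{E(B_{12}^2)+E(B_{11}^2)/n\}$. All three are therefore $o_p(1)$, which proves (A10).

By Lemma 2, $y^{\mathrm T}v$ is bounded in $L^{\alpha_1}$. We may thus replace $B$ by its diagonal in (A11). Put $\varphi_n(x)=E\exp(-xy_1^2)$ and $\chi_n(x)=nE\{y_1\exp(-xy_1^2)\}$. Regular variation and $E(y_1)=0$ give

$$
\begin{aligned}
n\{1-\varphi_n(x)\}&\to\alpha\int_0^\infty\{1-\exp(-xz^2)\}z^{-1-\alpha}\,dz=\Gamma(1-a)x^a,\\
\chi_n(x)&\to-\alpha\beta\int_0^\infty\{1-\exp(-xz^2)\}z^{-\alpha}\,dz=\kappa x^{a-1/2}.
\end{aligned}
$$

Both left-hand sides are bounded in modulus by $C(1+x)$. Convergence is locally uniform on $[0,\infty)$, because the contribution of each tail is monotone in $x$ and has a continuous limit.

For diagonal $B$, the conditional expectations in (A11) are

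$$
\prod_j\varphi_n(tB_{jj}),\qquad \frac1n\sum_jv_j\chi_n(tB_{jj})\prod_{l\ne j}\varphi_n(tB_{ll}).
$$

Now $\max_jB_{jj}=o_p(n)$, and $(1+|v_1|)(1+B_{11})$ is uniformly integrable. Hence (A11) holds in probability. Both sides are uniformly integrable, so it holds in $L^1$. □

*Proof of Theorem 3.* Put $Q=1^{\mathrm T}(I-M_0)1$. By Lemma 7, $\mathrm{tr}(G)=O_p(n)$. Thus $Y$ has full column rank with high probability, in which case $\mathrm{tr}(M-M_0)=n^{-2}\mathrm{tr}(G)=o_p(1)$. Consequently

$$
n^{-1}\mathrm{tr}(M)=1-c+o_p(1),\qquad R=n-Q+o_p(n).
$$

When $Y$ has full column rank and $Q<n$, the matrix $S_n$ is nonsingular and $q_n(\mu)=nQ/(n-Q)$. It suffices to show that $Q/n\to c+\Delta$ in probability.

*Step 1: moments.* For a fixed number of rows, the decrements $R'-R$ caused by adding successive columns sum to at most $n$. Any $\epsilon n$ consecutive values of $p$ therefore include one for which $E(b_1^2/G_{11})\le C/\epsilon$, both with $n$ rows and with $n-1$ rows. Lemma 7 and Hölder's inequality then bound $E|b_1|^{\alpha_2}$ for both sample sizes.

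Now $Q$ increases with $p$, and $c+\Delta$ is continuous in $c$. By bracketing $p$ between such values and passing to subsequences, we may assume these moment bounds.

*Step 2: stability.* The matrix $M$ satisfies the hypotheses of Lemma 8, also after a bounded number of deletions. Inversion of a $2\times2$ Schur complement gives

$$
|G_{12}|=G_{11}G'_{22}\,|y^{\mathrm T}M''y'|.
$$

Here $y$ and $y'$ are the first two columns, $G'$ omits the first, and $M''$ omits both. By Lemma 7 and (A10), $G_{12}=o_p(1)$. Thus $G$ also satisfies those hypotheses, again after a bounded number of deletions.

Equations (A8)–(A10) now show that deleting one column changes $(M_{11},e_1)$ by $o_p(1)$, and that deleting one row changes $(G_{11},b_1)$ by $o_p(1)$. Applying (A8) twice and using the second part of (A10) shows that deleting row 2 changes $(M_{11},e_1)$ by $o_p(1)$. Likewise, by (A9), deleting column 2 changes $(G_{11},b_1)$ by $o_p(1)$. The coefficients in these updates are $O_p(1)$: for $b_j$ this follows from (A9) and Lemmas 2 and 7.

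Write

$$
U=U(G),\qquad \Theta=\Theta(G,b),\qquad \tilde U=U(M),\qquad \tilde\Theta=\Theta(M,e).
$$

All four are $O_p(1)$. By exchangeability and uniform integrability, deleting a row changes the first two by $o(1)$ in $L^1$. Deleting a column does the same for the last two.

*Step 3: averaging.* Let $f_i$ be any of $M_{ii}$, $M_{ii}^a$, $e_i$ and $e_iM_{ii}^{a-1/2}$, and let $E_i$ integrate over row $i$. We claim that

$$
n^{-1}\sum_i(f_i-E_if_i)=o_p(1).\tag{A12}
$$

By uniform integrability we may truncate $f_i$ continuously at a fixed level. In $E\{(f_1-E_1f_1)(f_2-E_2f_2)\}$, replacing $f_1$ by its value without row 2 causes an error $o(1)$, by Step 2. After this replacement the expectation is zero. Chebyshev's inequality proves (A12). The same argument applies to columns, with $f_j=b_jG_{jj}^{a-1/2}$.

*Step 4: the limiting equations.* Evaluate the conditional expectations in (A12) by means of (A8), (A11) and

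$$
x^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}\exp(-tx)\,dt.
$$

The factor $\exp(-t)$ justifies dominated convergence. With errors $o_p(1)$, we obtain

$$
\begin{aligned}
1-c&=J_1(U),&\tilde U&=\frac{\Gamma(1-a)}{\Gamma(a)}J_a(U),\\
R/n&=J_1(U)-\Theta J_{a+1/2}(U),\qquad&\tilde\Theta&=\frac{\kappa\{J_{a+1/2}(U)-\Theta J_{2a}(U)\}}{\Gamma(a+1/2)}.
\end{aligned}
$$

For columns, (A9) and (A11) give, again with error $o_p(1)$,

$$
\Theta=\frac{c\kappa\tilde\Theta}{\Gamma(a+1/2)}\int_0^\infty t^{2a-1}\exp(-\tilde Ut^a)\,dt=\frac{c\kappa\tilde\Theta}{a\Gamma(a+1/2)\tilde U^2}.
$$

To justify this passage to the limit, note that the range $t>K$ contributes at most $CK^{-1}|y^{\mathrm T}e'|G_{jj}^{a+3/2}$ to $b_jG_{jj}^{a-1/2}$. This has expectation $O(1/K)$ by Lemmas 2 and 7. The limiting integral also has uniformly small tails, because $\tilde U\ge\Gamma(1-a)(1-p/n)$.

The first equation shows that $U\to u_c$ in probability. Eliminating $\tilde U$ and $\tilde\Theta$ gives

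$$
\Theta=c\,\omega J_a^{-2}(J_{a+1/2}-\Theta J_{2a})+o_p(1).
$$

Hence $\Theta J_{a+1/2}\to\Delta$ and $R/n\to1-c-\Delta$ in probability, as required. □

## REFERENCES

BELINSCHI, S., DEMBO, A. & GUIONNET, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. *Commun. Math. Phys.* **289**, 1023–55.

BEN AROUS, G. & GUIONNET, A. (2008). The spectrum of heavy tailed random matrices. *Commun. Math. Phys.* **278**, 715–51.

BINGHAM, N. H., GOLDIE, C. M. & TEUGELS, J. L. (1987). *Regular Variation*. Cambridge University Press.

BORDENAVE, C., CAPUTO, P. & CHAFAÏ, D. (2011). Spectrum of non-Hermitian heavy tailed random matrices. *Commun. Math. Phys.* **307**, 513–60.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

CAMPI, M. C. & GARATTI, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimiz.* **19**, 1211–30.

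CHEN, S. X., PENG, L. & QIN, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–22.

COVER, T. M. (1966). The probability that a random game is unfair. *Ann. Math. Statist.* **37**, 1796–9.

HAYAKAWA, S., LYONS, T. & OBERHAUSER, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Prob. Theory Rel. Fields* **185**, 705–46.

HJORT, N. L., MCKEAGUE, I. W. & VAN KEILEGOM, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–111.

KOLTCHINSKII, V. & MENDELSON, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991–3008.

LI, Y., PAN, G. & ZHOU, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

LOGAN, B. F., MALLOWS, C. L., RICE, S. O. & SHEPP, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Prob.* **1**, 788–809.

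OWEN, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

PAN, G. M. & ZHOU, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Prob.* **21**, 1860–910.

PENG, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32**, 1192–214.

RUDELSON, M. & VERSHYNIN, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **218**, 600–33.

SHEN, X. & XU, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

TIKHOMIROV, K. (2023). On the probability that convex hull of random points contains the origin. arXiv:2304.13133.

TSAO, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215–21.

WAGNER, U. & WELZL, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comp. Geom.* **26**, 205–19.

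WENDEL, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11**, 109–11.

ZOLOTAREV, V. M. (1986). *One-Dimensional Stable Distributions*. Providence, RI: American Mathematical Society.
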